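\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\eps{{\varepsilon}}
\def\HH{{\cal H}}
\def\GG{{\cal G}}
\def\td{{\sf td}}
\def\conv{{\rm conv}}
\def\Pr{{\bf Pr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How to Refine a Grid So That It Contains a Deep Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every set of $n$ points in $\R^d$ admits a point of Tukey depth at least $n/(d+1)$. If the input points are integral and the deep point must be integral too, the guarantee falls to $n/2^d$. This obstacle has led private algorithms for finding a point in the convex hull either to enlarge their grid enormously or to abandon it. We ask what depth can be guaranteed on the refined grid $\frac1m\Z^d$.

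We show that for every $m\ge 1280d^{15}$ the guaranteed fraction of $n$ is exactly $1/h_d$, where $h_d=\binom{d+1}{2}+1$. Thus a polynomial refinement removes the exponential loss, but no fixed refinement, however fine, recovers the centerpoint theorem for $d\ge2$. The result follows from a sharp Helly-type theorem: if every $h_d$ members of a finite family of convex sets share an integer point, then all of them share a point of $\frac1m\Z^d$. For the same values of $m$ and inputs from $\{0,\ldots,X\}^d$, we show that the guaranteed fraction is $\Theta\bigl(1/(d\min\{d,1+\log X/\log m\})\bigr)$. For coarse refinements we show that it lies between $d^{-O(1)}m^{-O(d/m)}$ and $2^{-\Omega(d/m)}$.
\end{abstract}

\section{Introduction}

Data points are recorded with finite precision, and so is any point that we compute in order to summarize them. On the line this causes no difficulty, since a set of integers has an integer median. One might expect that in higher dimensions a few more digits in the output than in the input would be enough. To examine this expectation we need a measure of how central a point is, and we use the standard one.

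\begin{definition}[Tukey~\cite{Tukey}]
Let $S$ be a finite multiset in $\R^d$. The {\em Tukey depth} $\td_S(y)$ of a point $y$ is the minimum of $|S\cap H|$ over the closed halfspaces $H$ that contain $y$.
\end{definition}

\begin{remark}
By the centerpoint theorem, some $y\in\R^d$ has depth at least $|S|/(d+1)$. Rounding $y$ is not safe, because the deep points may form a very thin set, or a set of lower dimension.
\end{remark}

The issue arises in the work of Kaplan, Sharir and Stemmer~\cite{KSS} on finding a point in the convex hull with differential privacy. There the input lies on a grid $G$, which we scale to be $\{0,\ldots,X\}^d$, and one would like to select a deep point from a short list of candidates that does not depend on the input. They point out that $G$ itself may contain no deep point, and that the refinement used by Beimel et al.~\cite{BMNS} is very large. Their solution is to sample from the continuous cube instead. We return to the step that they bypass, and ask how much refinement is really needed.

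\medskip
\setlength{\fboxsep}{10pt}
\noindent\fbox{\parbox{0.94\textwidth}{
{\bf The Grid Refinement Problem.}\\
For a positive integer $m$ put $\Lambda_m=\frac1m\Z^d$. Determine
\[
\tau(d,m,X)=\inf_{S}\ \max_{y\in\Lambda_m}\ \frac{\td_S(y)}{|S|},
\]
where $S$ ranges over the finite nonempty multisets in $\{0,\ldots,X\}^d$. Determine also $\tau(d,m)=\inf_X\tau(d,m,X)$, the guarantee for arbitrary integer inputs.
}}
\medskip

We call $m$ the {\em refinement factor}. Informally, each coordinate of the output may have $\log_2m$ more bits than the coordinates of the input. We make no general position assumption.

\subsection{Previous Work}

The case $m=1$ is classical. Doignon~\cite{Doignon}, Bell~\cite{Bell} and Scarf~\cite{Scarf} proved that if every $2^d$ members of a finite family of convex sets share an integer point, then so does the whole family. This gives $\tau(d,1)=2^{-d}$, with $\{0,1\}^d$ as a worst case; see Basu and Oertel~\cite{BO}. The theorem of Doignon has a fractional version~\cite{BM}, in which $d+1$ replaces $2^d$ but only some of the sets are pierced, and it has versions that count lattice points~\cite{ABDL,Dillon}. In these results the hypothesis and the conclusion concern the same lattice. We do not know of earlier work that determines the Helly number when the conclusion is relaxed to a finer lattice.

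At the other extreme, Beimel et al.~\cite{BMNS} obtain depth $n/(d+1)$ by extending $G$ to a domain of size $|G|^{O(d^2)}$. Kaplan et al.~\cite{KSS} bound the denominator of each vertex of a full-dimensional Tukey region by $d^{d(d+1)/2}X^{d^2}$. They treat lower-dimensional regions by recursing into a flat that contains many input points. More recently, da Fonseca and Dutta~\cite{FD} showed that, for large inputs in general position, the iterated Radon algorithm can be run on $\Lambda_m$ with $m=(dX)^{O(d)}$ and still returns a point of depth $\Omega(n/d^2)$. In all these constructions the precision grows with $X$.

There has also been much progress on running time, both for approximate centerpoints~\cite{Cher,Forster} and for finding a point in the convex hull privately~\cite{KMMST}. Our question is about existence, so our negative results apply to every algorithm whose output lies in $\Lambda_m$.

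\subsection{Our Results}

Throughout the paper we put
\[
h_d=\binom{d+1}{2}+1\qquad\text{and}\qquad m^*(d)=1280\,d^{15}.
\]
Our main result (Theorem~\ref{thm:main}) is that
\[
\tau(d,m)=\frac1{h_d}\qquad\text{for every } m\ge m^*(d).
\]
So $O(\log d)$ additional bits per coordinate raise the guaranteed depth from $n/2^d$ to about $2n/d^2$, whatever the value of $X$, and any further fixed number of bits gains nothing. We derive this from a Helly-type theorem, which can be phrased as follows. {\em If a finite system of linear inequalities has no solution in $\Lambda_m$, where $m\ge m^*(d)$, then some $h_d$ or fewer of the inequalities have no integer solution.} The number $h_d$ is optimal for every such $m$.

Here is an informal description of the proof. A convex set in a $j$-dimensional flat that misses $\Lambda_m$ is very thin in some lattice direction. We can trap it in a thin slab, using $j$ inequalities for each side, and then continue in the one lattice hyperplane that the slab may contain. This is in the spirit of Lenstra's algorithm~\cite{Lenstra} and of the recursion in~\cite{KSS}, and it spends $2j$ inequalities in dimension $j$. To spend only $j$, we use the two sides of the slab separately. This yields one feasible point above the hyperplane and one below it, and we manufacture a point in the hyperplane from the segment between them. The new point is not integral. We arrange for it to be so far away that this never matters.

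\medskip
\noindent{\bf Bounded grids.}
The extremal example has $d$ levels, each on a much larger scale than the previous one, and a grid of side $X$ has room for only about $\log X/\log m$ levels. We show that this accounts for the whole loss. For $m\ge m^*(d)$ and every $X$ we have (Theorem~\ref{thm:bounded})
\[
\tau(d,m,X)=\Theta\left(\frac{1}{d\cdot\min\left\{d,\ 1+\frac{\log X}{\log m}\right\}}\right).
\]
In particular, a uniform grid with $(2dX)^{O(d)}$ points always contains a point of depth $\Omega(n/d)$.

\medskip
\noindent{\bf Coarse refinements.}
Finally we locate the transition from exponential to polynomial loss. For $2\le m\le d$ we prove (Theorem~\ref{thm:coarse}) that
\[
d^{-O(1)}\,m^{-O(d/m)}\ \le\ \tau(d,m)\ \le\ 2^{-\Omega(d/m)} .
\]
Hence depth $n/d^{O(1)}$ requires $m=\Omega(d/\log d)$, and $m=d$ is enough.

\section{Preliminaries}

Points of a multiset are counted with multiplicity, and the constants in asymptotic notation are absolute. We will use the relations
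\begin{equation}\label{eq:h}
h_j-h_{j-1}=j,\qquad h_j-h_{j-2}=2j-1,\qquad h_j\ge\max\{2j,\,j+1\}.
\end{equation}
A {\em lattice flat} is the affine hull of a nonempty subset of $\Z^d$.

\subsection{Tools from convexity}

Helly's theorem says that a finite family of convex sets in $\R^j$ has a common point if every $j+1$ or fewer of them do. John's theorem says that a nonempty bounded open convex set in $\R^j$ has an affine image $K$ with $B\subseteq K\subseteq jB$, where $B$ is the open Euclidean unit ball. See~\cite{Mat} for both. We also need the following standard fact, which expresses the existence of a basic optimal solution of the dual linear program.

\begin{lemma}\label{lem:lp}
Let $K\subset\R^j$ be a nonempty bounded intersection of finitely many open halfspaces, and let $f$ be an affine function. Then there are at most $j$ of these halfspaces on whose intersection $f\le\sup_Kf$.
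\end{lemma}

\subsection{Tukey regions}

Let $|S|=n$. For an integer $1\le k\le n$, the region $D_{\ge k}$ of points of depth at least $k$ is the intersection of the sets $\conv(S')$ over all $S'\subseteq S$ with $|S'|=n-k+1$. In particular, $y$ has depth at most $1$ if and only if $y\notin\conv(S\setminus\{p\})$ for some $p\in S$. Depth is invariant under invertible affine maps, and it is approximately preserved by sampling.

\begin{theorem}[Vapnik and Chervonenkis~\cite{VC}]\label{thm:vc}
For every finite nonempty multiset $S$ in $\R^d$ and every $n\ge2$ there is a multiset $S'$ of $n$ points of $S$, with repetitions allowed, such that every halfspace $H$ satisfies
\[
\left|\frac{|S\cap H|}{|S|}-\frac{|S'\cap H|}{n}\right|=O\left(\sqrt{\frac{d\log n}{n}}\right).
\]
\end{theorem}

\section{The case of a fine refinement}\label{sec:fine}

Fix $m\ge m^*(d)$, and consider a finite nonempty family of convex sets in $\R^d$ in which every $h_d$ or fewer members share an integer point. Our goal is to show that all the members share a point of $\Lambda_m$. We assume that they do not and derive a contradiction.

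\paragraph*{Passing to halfspaces.}
Choose a common integer point for each subfamily of size at most $h_d$, and replace each set by the convex hull of the chosen points that it contains. The sets only shrink, and the hypothesis still holds. Write each of these polytopes as an intersection of finitely many closed halfspaces, and replace each halfspace by a slightly larger parallel open one. A bounded set contains only finitely many points of $\Lambda_m$, so a small enough enlargement adds no such point to the intersection. We obtain a finite family $\HH$ of open halfspaces such that every $h_d$ or fewer of them share an integer point, while $K=\bigcap\HH$ is bounded and
\[
K\cap\Lambda_m=\emptyset .
\]

\paragraph*{Witnesses.}
Put $R=4d^6$ and $q=4dR=16d^7$, so that $m\ge80d^8q$. For a lattice flat $E$ define
\[
K_E=K\cap E\qquad\text{and}\qquad N_E=K_E+R\,(K_E-K_E).
\]
A {\em witness} for $E$ is a point of $E$ that belongs to $\Z^d$ or to $\Lambda_q\setminus N_E$. Thus all witnesses lie in $\Lambda_q$, and those that lie in $N_E$ are integral. If $F\subseteq E$ are lattice flats then $N_F\subseteq N_E$, so a witness for $E$ that lies in $F$ is a witness for $F$.

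We call a $j$-dimensional lattice flat $E$ {\em good} if every $h_j$ or fewer halfspaces of $\HH$ share a witness for $E$. The space $\R^d$ is good. From now on $E$ is a good flat of the smallest possible dimension $j$.

By Helly's theorem and~(\ref{eq:h}), $K_E$ is nonempty. If $j=0$ then $E$ is an integer point of $K$, which is impossible. If $j=1$ then the interval $K_E$ is cut out of $E$ by $h_1=2$ halfspaces, so it contains a witness. This witness is integral because $K_E\subseteq N_E$, which is again impossible. Hence $j\ge2$.

Using John's theorem, we identify $E$ affinely with $\R^j$ so that $B\subseteq K_E\subseteq jB$. Norms, inner products and the origin refer to this identification, whereas ``integral'' and $\Lambda_s$ keep their original meaning. We have
\begin{equation}\label{eq:N}
2RB\subseteq N_E\subseteq(2R+1)jB\subseteq 9d^7B .
\end{equation}
Each halfspace of $\HH$ meets $E$ in a set $\{x\mid\ip ax<1\}$ with $|a|\le1$. Let $A$ be the set of these vectors $a$. For $x\ne0$ the point $jx/|x|$ is not in $K_E$, and therefore
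\begin{equation}\label{eq:A}
\max_{a\in A}\ \ip ax\ge|x|/j\qquad\text{for all }x\in E .
\end{equation}

\paragraph*{Confining a witness.}
The next lemma is a quantitative Helly theorem in the sense of B\'ar\'any, Katchalski and Pach~\cite{BKP}, in which one of the $2j$ halfspaces is prescribed. Its proof adapts the maximum determinant argument of~\cite{IN,AAK}.

\begin{lemma}\label{lem:confine}
Let $u$ be a unit vector and let $t\ge0$. There are at most $2j-1$ halfspaces of $\HH$ such that every $x\in E$ that lies in all of them and satisfies $\ip ux\le t$ has $|x|\le2j^2(t+j^2)$.
\end{lemma}
\begin{proof}
Put $a_1=u$, and choose $a_2,\ldots,a_j\in A$ to maximize $|\det(a_1,\ldots,a_j)|$. The maximum is positive, since $A$ spans $\R^j$ by~(\ref{eq:A}). Write any $a\in A$ as $\sum_i\beta_ia_i$. Cramer's rule and maximality give $|\beta_i|\le1$ for $i\ge2$, and then $|\beta_1|=|a-\sum_{i\ge2}\beta_ia_i|\le j$.

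The function $f(x)=-\sum_i\ip{a_i}x$ is at most $j^2$ on $K_E$. We take the halfspaces that Lemma~\ref{lem:lp} provides for $f$, together with the $j-1$ halfspaces of $a_2,\ldots,a_j$. Let $x$ be as in the statement, and put $y_i=\ip{a_i}x$. The positive $y_i$ add up to at most $t+j-1$, and $\sum_iy_i\ge-j^2$. Hence
\[
\sum_i|y_i|\le2(t+j-1)+j^2\le2(t+j^2).
\]
It follows that $\ip ax=\sum_i\beta_iy_i\le2j(t+j^2)$ for every $a\in A$, and~(\ref{eq:A}) completes the proof.
\end{proof}

Let $P$ be the set of integral points of $E$ of norm less than $2R$. By~(\ref{eq:N}), every witness for $E$ of norm less than $2R$ belongs to $P$.

The set $P$ is nonempty. Indeed, by~(\ref{eq:A}) some $a\in A$ has $|a|\ge1/j$. Take its halfspace, and add the halfspaces given by Lemma~\ref{lem:confine} for $u=a/|a|$ and $t=j$. These are at most $2j\le h_j$ halfspaces, so they share a witness $p_0$, and
\[
|p_0|\le2j^2(j+j^2)\le3j^4<2R .
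\]
Thus $p_0\in P$. Let $F$ be the affine hull of $P$. The short integer vectors in $F$ allow us to round in directions parallel to $F$.

\begin{lemma}\label{lem:round}
Let $s\ge q$ be an integer, and let $F'\subseteq E$ be a translate of $F$ that meets $\Lambda_s$. Then every point of $F'$ is at distance less than $1/2$ from a point of $F'\cap\Lambda_s$.
\end{lemma}
\begin{proof}
Extend $p_0$ to an affine basis $p_0,\ldots,p_r\in P$ of $F$, and take $z\in F'\cap\Lambda_s$. Write the given point as $z+\sum_i\theta_i(p_i-p_0)$, and round each $\theta_i$ to the nearest multiple of $1/s$. The result is in $F'\cap\Lambda_s$, and the point has moved by less than $d\cdot4R/(2s)\le1/2$.
\end{proof}

If $F=E$, then Lemma~\ref{lem:round} with $s=m$ gives a point of $\Lambda_m$ in $B\subseteq K$. So $F\ne E$. The next two lemmas show that $F$ is good, contrary to the choice of $E$.

\begin{lemma}\label{lem:codim2}
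If $\dim F\le j-2$ then $F$ is good.
\end{lemma}
\begin{proof}
Let $\GG\subseteq\HH$ have at most $h_{\dim F}\le h_{j-2}$ members. If they all contain $p_0$ we are done. Otherwise the vector $a$ of one of them satisfies $\ip a{p_0}\ge1$, so $1/|a|\le3j^4$. Add to $\GG$ the halfspaces given by Lemma~\ref{lem:confine} for $u=a/|a|$ and $t=3j^4$. By~(\ref{eq:h}) we now have at most $h_j$ halfspaces, so they share a witness for $E$. Its norm is at most $2j^2(3j^4+j^2)\le7j^6<2R$. Hence it belongs to $P$, and it is an integral point of $F\cap\bigcap\GG$.
\end{proof}

\begin{lemma}\label{lem:codim1}
If $\dim F=j-1$ then $F$ is good.
\end{lemma}
\begin{proof}
Since $E$ and $F$ are lattice flats, there is an affine function $\phi$ on $E$ that vanishes exactly on $F$ and maps $E\cap\Z^d$ onto $\Z$. It maps $E\cap\Lambda_s$ onto $\frac1s\Z$ for every $s$.

\smallskip
\noindent{\em Step 1: $K_E$ is thin.}
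The gradient of $\phi$ has norm at most $1/m$. Otherwise some level set $\{\phi=i/m\}$, with $i\in\Z$, would pass within distance $1/2$ of the origin, and Lemma~\ref{lem:round} would give a point of $\Lambda_m$ in $B$. Since $\phi(p_0)=0$, we get $|\phi(x)|\le(|x|+3d^4)/m$ for all $x\in E$. As $m\ge80d^8q$, this implies
\begin{equation}\label{eq:thin}
\sup_{K_E}|\phi|<1/q .
\end{equation}
A witness $x$ for $E$ outside $F$ has $|\phi(x)|\ge1/q$, so the same estimate gives
\begin{equation}\label{eq:far}
|x|\ge m/q-3d^4\ge77d^8 .
\end{equation}

\smallskip
\noindent{\em Step 2: witnesses on both sides.}
Let $\GG\subseteq\HH$ have at most $h_{j-1}$ members, and put $C=E\cap\bigcap\GG$. We have to find a witness for $F$ in $C$, so we may assume that no witness for $E$ lies in $C\cap F$. Call a witness for $E$ in $C$ {\em upper} or {\em lower} according to whether $\phi$ is positive or negative there.

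By~(\ref{eq:h}), we can add any $j$ halfspaces to $\GG$ and still have a common witness for $E$. By Lemma~\ref{lem:lp} and~(\ref{eq:thin}), some $j$ or fewer halfspaces force $\phi>-1/q$. The witness that we get by adding them is an upper one. Symmetrically, there is a lower witness.

\smallskip
\noindent{\em Step 3: a distant segment.}
We claim that some segment from an upper witness to a lower witness avoids the ball $19d^7B$. Suppose not, and write $\hat x=x/|x|$. Let $u$ be any upper witness and $v$ any lower one. Their segment contains a point $\alpha\hat u+\beta\hat v$ of norm less than $19d^7$, where $\alpha+\beta\ge77d^8$ by~(\ref{eq:far}). This point is the sum of the orthogonal vectors $\frac{\alpha+\beta}2(\hat u+\hat v)$ and $\frac{\alpha-\beta}2(\hat u-\hat v)$. Therefore
\begin{equation}\label{eq:opp}
|\hat u+\hat v|\le\frac{38}{77d}.
\end{equation}
Now fix $u$ and $v$. By~(\ref{eq:A}) there are $a,b\in A$ with $\ip a{\hat u}\ge1/d$ and $\ip b{\hat v}\ge1/d$. Since $j\ge2$, we may add the halfspaces of $a$ and $b$ to $\GG$ and obtain a common witness $p$. Suppose that $p$ is upper. Applying~(\ref{eq:opp}) to the pairs $u,v$ and $p,v$ gives $|\hat p-\hat u|\le76/(77d)$, so
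\[
\ip ap\ge|p|\left(\frac1d-\frac{76}{77d}\right)\ge d^7\ge1 .
\]
Thus $p$ is outside the halfspace of $a$, a contradiction. If $p$ is lower, the same argument applies with $v$ and $b$. This proves the claim.

\smallskip
\noindent{\em Step 4: rounding.}
Take a segment as in Step~3. The values of $\phi$ on it cover $[-1/q,1/q]$, so by~(\ref{eq:thin}) it contains a point $w$ with $\phi(w)=-\phi(0)$. Then $w/2\in F$. The convex set $C$ contains $w$ and $B$, so it contains $w/2+\frac12B$. By Lemma~\ref{lem:round} this ball contains a point $z\in F\cap\Lambda_q$. We have $|z|\ge(19d^7-1)/2\ge9d^7$, so $z\notin N_E$ by~(\ref{eq:N}). Hence $z$ is a witness for $F$ that lies in $C$.
\end{proof}

This is the desired contradiction, so the original family has a common point in $\Lambda_m$.

\paragraph*{A matching construction.}
We state the construction with a variable number $\ell$ of levels, since we will need it again in Section~\ref{sec:bounded}. It works for every $m\ge1$.

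\begin{lemma}\label{lem:tower}
For each $1\le\ell\le d$ there is a set of $1+\sum_{j=d-\ell+1}^dj$ points in $\{0,\ldots,(2md)^{\ell-1}\}^d$ with respect to which every point of $\Lambda_m$ has depth at most $1$.
\end{lemma}
\begin{proof}
Identify $\R^j$ with the span of the first $j$ standard basis vectors $e_1,\ldots,e_j$. Start with $S_{d-\ell}=\{0\}$. For $j=d-\ell+1,\ldots,d$ put $r_j=(2md)^{j-(d-\ell+1)}$, and obtain $S_j$ from $S_{j-1}$ by adding the $j$ points
\[
e_j+r_je_1,\quad\ldots,\quad e_j+r_je_{j-1},\quad e_j .
\]
We show by induction that every $y\in\Lambda_m\cap\R^j$ has depth at most $1$ with respect to $S_j$. This is clear for the single point $S_{d-\ell}$.

If $y_j<0$ then $y\notin\conv(S_j)$. If $y_j=0$, then by induction $y\notin\conv(S_{j-1}\setminus\{p\})$ for some $p\in S_{j-1}$. A convex combination that equals $y$ cannot use the new points, so $y\notin\conv(S_j\setminus\{p\})$.

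In the remaining case $y_j\ge1/m$. Consider the linear functions
\[
f_i(x)=x_i/r_j\quad(i<j),\qquad f_j(x)=x_j-\sum_{i<j}x_i/r_j .
\]
They add up to $x_j$, so $f_i(y)\ge1/(md)$ for some $i$. The function $f_i$ equals $1$ at one new point and $0$ at the other new points. Each point of $S_{j-1}$ has $x_j=0$ and coordinates in $[0,r_j/(2md)]$, so $f_i\le1/(2md)$ there. Thus the halfspace $\{f_i\ge1/(md)\}$ contains $y$ and only one point of $S_j$.
\end{proof}

We can now state the outcome of this section.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $m\ge m^*(d)$.

\smallskip
\noindent(i) If every $h_d$ or fewer members of a finite family of convex sets in $\R^d$ share a point of $\Z^d$, then all the members share a point of $\Lambda_m$.

\smallskip
\noindent(ii) For every multiset of $n$ points in $\Z^d$, some point of $\Lambda_m$ has depth at least $n/h_d$.

\smallskip
\noindent(iii) Neither statement holds with a smaller number in place of $h_d$, for any value of $m$.

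\smallskip
\noindent In particular, $\tau(d,m)=\tau(d,m,X)=1/h_d$ for all $X\ge(2md)^{d-1}$.
\end{theorem}
\begin{proof}
Part (i) was proved above. For (ii), put $k=\lceil n/h_d\rceil$, and consider the sets $\conv(S')$ with $S'\subseteq S$ and $|S'|=n-k+1$. Any $h_d$ of these subsets omit at most $h_d(k-1)<n$ points in total, so they share a point of $S$. By (i), $D_{\ge k}$ meets $\Lambda_m$.

For (iii), let $S$ be the set of Lemma~\ref{lem:tower} with $\ell=d$. It has $h_d$ points and no point of $\Lambda_m$ has depth $2$, so (ii) is tight. Any $h_d-1$ of the sets $\conv(S\setminus\{p\})$, for $p\in S$, share a point of $S$, while their intersection $D_{\ge2}$ misses $\Lambda_m$. So (i) is tight as well.
\end{proof}

\section{Handling bounded grids}\label{sec:bounded}

We now take the size of the grid into account. Let $m\ge m^*(d)$ and $X\ge1$, and put
\[
\lambda=1+\frac{\log X}{\log m},\qquad n=\lfloor\sqrt m\rfloor,\qquad k=\frac{n}{12(d+1)\lambda}.
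\]
Note that $n\ge d+1$. We first treat inputs $p_1,\ldots,p_n\in\{0,\ldots,X\}^d$ of exactly this size, and pass to other sizes by sampling. The deep point will be an average of $m$ input points, with suitable repetitions.

We call nonnegative integer weights $w_1,\ldots,w_n$ {\em balanced} if they are not all zero and
\begin{equation}\label{eq:bal}
k\,w_i^2f(p_i)^2\le\sum_{l=1}^nw_l^2f(p_l)^2\qquad\text{for every $i$ and every affine function $f$.}
\end{equation}
In other words, all leverage scores are at most $1/k$. Reducing weights until this happens is an idea of Cohen et al.~\cite{CLMMPS}, and a related normalization is used to compute centerpoints in~\cite{Cher,Forster}. We need the weights to be small integers. To achieve this we track a determinant that is normalized by a lattice. Potentials of a similar kind appear in the work of Dunagan and Vempala~\cite{DV} and of Jiang~\cite{Jiang}.

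\begin{lemma}\label{lem:weights}
There are balanced weights with $w_i\le n$ for all $i$.
\end{lemma}
\begin{proof}
Put $v_i=(p_i,1)\in\Z^{d+1}$. Given weights, let $V$ be the span of the vectors of positive weight. For such a vector let $\bar v_i$ be its coordinate vector in a basis of the lattice $V\cap\Z^{d+1}$, and define
\[
Q=\sum_{i:\,w_i>0}w_i^2\,\bar v_i\bar v_i^T,\qquad\Psi=\det Q,\qquad\sigma_i=w_i^2\,\bar v_i^TQ^{-1}\bar v_i .
\]
The numbers $\Psi$ and $\sigma_i$ do not depend on the basis, and $\Psi$ is a positive integer. (We put $\Psi=1$ if $V=\{0\}$.)

Start with $w_i=n$ for all $i$. As long as some $\sigma_i$ exceeds $1/k$, replace $w_i$ by $\lfloor w_i/2\rfloor$. When the process stops,~(\ref{eq:bal}) holds by the Cauchy--Schwarz inequality. It remains to show that some weight is still positive.

We first bound the initial value of $\Psi$. Let $U$ be the integer matrix whose columns form the lattice basis. The product of the nonzero eigenvalues of $UQU^T=\sum_iw_i^2v_iv_i^T$ is $\Psi\det(U^TU)\ge\Psi$. The trace of this matrix is at most $n^3(d+1)X^2\le(mX)^2$. So initially $\ln\Psi\le2(d+1)\lambda\ln m$.

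A step that changes $w_i$ to $w_i'$ and leaves $V$ unchanged multiplies $\Psi$ by
\[
1-\left(1-(w_i'/w_i)^2\right)\sigma_i\le1-\frac3{4k}\le e^{-3/(4k)} .
\]
In a step that shrinks $V$ to $V'$, the weight $w_i$ drops from $1$ to $0$. Extend a basis of $V'\cap\Z^{d+1}$ to a basis of $V\cap\Z^{d+1}$, and let $c$ be the last coordinate of $\bar v_i$, which is a nonzero integer. The step divides $\Psi$ by $c^2$, so it does not increase $\Psi$. There are at most $d+1$ steps of this kind.

Since $\Psi\ge1$ throughout, the number of steps is at most
\[
d+1+\frac{4k}3\cdot2(d+1)\lambda\ln m\le n+\frac29\,n\ln m<\frac12\,n\ln m .
\]
Bringing all the weights to zero would take at least $n\log_2(n+1)>\frac12n\ln m$ steps.
\end{proof}

\begin{lemma}\label{lem:average}
Some point of $\Lambda_m$ has depth at least $k/8$ with respect to $p_1,\ldots,p_n$.
\end{lemma}
\begin{proof}
Take the weights of Lemma~\ref{lem:weights}. Their sum $W$ is at most $n^2\le m$. Round each number $mw_i/W$ up or down to an integer $c_i$, in such a way that $\sum_ic_i=m$. Each nonzero $mw_i/W$ is at least $1$, so rounding changes it by a factor of at most $2$. Put $y=\frac1m\sum_ic_ip_i\in\Lambda_m$.

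Let $f$ be an affine function with $f(y)=0$. We have to show that $f\ge0$ at $k/8$ or more of the points. Put $t_i=w_i|f(p_i)|$ and $t=\max_it_i$. If $t=0$ then $f$ vanishes at all the points of positive weight, and there are at least $k$ of these, by~(\ref{eq:bal}) for the constant function $1$. If $t>0$ then~(\ref{eq:bal}) gives $kt^2\le\sum_it_i^2\le t\sum_it_i$. Hence $\sum_it_i\ge kt$, and
\[
\sum_ic_i|f(p_i)|\ge\frac k4\,\max_i\,c_i|f(p_i)|>0 .
\]
Since $\sum_ic_if(p_i)=0$, the points with $f(p_i)>0$ contribute exactly half of the left-hand side. There are therefore at least $k/8$ of them.
\end{proof}

Combining this with Section~\ref{sec:fine}, we obtain the full trade-off.

\begin{theorem}\label{thm:bounded}
For all $d\ge1$, $X\ge1$ and $m\ge m^*(d)$,
\[
\tau(d,m,X)=\Theta\left(\frac1{d\cdot\min\left\{d,\ 1+\frac{\log X}{\log m}\right\}}\right).
\]
\end{theorem}
\begin{proof}
For the upper bound, apply Lemma~\ref{lem:tower} with $\ell=\min\{d,\,1+\lfloor\log X/\log(2md)\rfloor\}$. The resulting set lies in $\{0,\ldots,X\}^d$ and has at least $\ell d/2$ points. Since $2md\le m^2$, we have $\ell\ge\frac13\min\{d,\lambda\}$.

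The lower bound follows from Theorem~\ref{thm:main} if $\lambda\ge d$. It also follows from that theorem if $m$, and hence $d$, is below an absolute constant. So assume that $\lambda<d$ and that $m$ is large. Given $S$, take the sample $S'$ of size $n$ from Theorem~\ref{thm:vc}, and apply Lemma~\ref{lem:average} to $S'$. We get $y\in\Lambda_m$ with
\[
\frac{\td_S(y)}{|S|}\ge\frac1{96(d+1)\lambda}-O\left(\frac{\sqrt{d\log m}}{m^{1/4}}\right).
\]
As $\lambda<d\le m^{1/15}$, the ratio of the second term to the first is $O(m^{-1/12}\sqrt{\log m})$, which is less than $1/2$ for large $m$.
\end{proof}

\begin{remark}
To relate this to the setting of~\cite{KSS}, take $m=m^*(d)X$. The grid $\Lambda_m\cap[0,X]^d$ has $(2dX)^{O(d)}$ points, and for every input $S$, degenerate or not, it contains a point of depth $\Omega(|S|/d)$. The exponential mechanism~\cite{MT} on this grid is $\eps$-differentially private, and it returns a point of depth $\Omega(|S|/d)$ with probability at least $0.9$ once $|S|$ exceeds a suitable constant times $d^2\log(2dX)/\eps$. We mention this only as an illustration, and make no claim about running time.
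\end{remark}

\section{Coarse refinements via averaging}\label{sec:coarse}

The preceding arguments need $m$ to be a large power of $d$. We now consider all refinement factors, including constant ones. This section is devoted to proving the following bounds.

\begin{theorem}\label{thm:coarse}
For all $d\ge1$ and $m\ge2$,
\[
\frac{m^{-8d/(m-1)}}{h_d\,m^*(d)^2}\ \le\ \tau(d,m)\ \le\ \tau(d,m,1)\ \le\ 2^{-\lfloor d/(32m)\rfloor}.
\]
\end{theorem}

\subsection{Averaging within a residue class}

Doignon's proof finds two points that agree modulo $2$, at a cost of $2^d$. We instead make sums of $m$ points agree modulo $q$. The averages then lie in a translate of $q\Lambda_m$, and refining this translate by the factor $q$ brings us back to $\Lambda_m$. The cost $q^d$ is shared among the summands.

\begin{lemma}\label{lem:boost}
For all integers $m\ge2$ and $q\ge1$ we have
${\displaystyle\tau(d,m)\ge\frac{\tau(d,q)}{m\,q^{2d/(m-1)}}}$.
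\end{lemma}
\begin{proof}
Let $S$ be a finite nonempty multiset in $\Z^d$, and draw $x_1,\ldots,x_m$ from $S$ uniformly and independently. Let $z_t\in\Z^d$ represent a most likely residue of $x_1+\cdots+x_t$ modulo $q$, and let $\pi_t$ be the probability of this residue. Then $1=\pi_0\ge\pi_1\ge\cdots\ge\pi_m\ge q^{-d}$. The ratios $\rho_t=\pi_{t-1}/\pi_t$ are at least $1$, and
\[
\prod_{t=1}^{m-1}\rho_t\,\rho_{m-t}=\pi_{m-1}^{-2}\le q^{2d}.
\]
So there is $1\le t\le m-1$ for which both $\rho_t$ and $\rho_{m-t}$ are at most $\kappa=q^{2d/(m-1)}$.

Let $\cal E$ be the intersection of the two independent events
\[
x_1+\cdots+x_t\equiv z_t\pmod q\qquad\text{and}\qquad x_{t+1}+\cdots+x_m\equiv z_{m-t}\pmod q .
\]
If we fix the value of one $x_i$ with $i\le t$, the first event has conditional probability at most $\pi_{t-1}$. Likewise, fixing one $x_i$ with $i>t$ leaves the second event with probability at most $\pi_{m-t-1}$. By Bayes' rule, every set $H$ and every $i$ satisfy
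\begin{equation}\label{eq:marg}
\Pr[x_i\in H\mid{\cal E}]\le\kappa\,|S\cap H|/|S| .
\end{equation}

Put $z=z_t+z_{m-t}$, and let $S'$ be the multiset of the integer points $(x_1+\cdots+x_m-z)/q$, one for each outcome in $\cal E$. Some $y'\in\Lambda_q$ has depth at least $\tau(d,q)|S'|$ with respect to $S'$. The affine map $x\mapsto(qx+z)/m$ sends $S'$ to the multiset of averages $(x_1+\cdots+x_m)/m$, and it sends $y'$ to a point $y\in\Lambda_m$.

Let $H$ be a closed halfspace that contains $y$. Given $\cal E$, the average lies in $H$ with probability at least $\tau(d,q)$, and when it does, some $x_i$ lies in $H$. By~(\ref{eq:marg}) and the union bound, $\tau(d,q)\le m\kappa\,|S\cap H|/|S|$.
\end{proof}

We apply the lemma repeatedly, squaring the refinement factor each time. Put $m_i=m^{2^i}$, and let $r\ge0$ be the first index with $m_r\ge m^*(d)$. Theorem~\ref{thm:main} gives $\tau(d,m_r)=1/h_d$, so
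\[
\tau(d,m)\ge\frac1{h_d}\prod_{i<r}m_i^{-1}\,m_i^{-4d/(m_i-1)} .
\]
If $r\ge1$ then $\prod_{i<r}m_i\le m_{r-1}^2\le m^*(d)^2$. Moreover, $m_i-1\ge(m-1)(2^{2^i}-1)$, and so
\[
\sum_{i\ge0}\frac{2^i}{m_i-1}\le\frac1{m-1}\left(1+\frac23+\frac4{15}+\frac8{255}+\cdots\right)<\frac2{m-1}.
\]
This proves the lower bound in Theorem~\ref{thm:coarse}.

\subsection{A construction from expanders}

For the upper bound we use sparse $0/1$ vectors that have the unique neighbor property, familiar from expander codes~\cite{SS}. Put $t=\lfloor d/(32m)\rfloor$. We may assume that $t\ge1$.

\begin{lemma}\label{lem:exp}
There are $2^t$ points in $\{0,1\}^d$, each with exactly $t$ ones, such that for every $1\le r\le2m$ the supports of any $r$ of them cover more than $rt/2$ coordinates.
\end{lemma}
\begin{proof}
Fix $t$ disjoint blocks of $32m$ coordinates. Each point chooses one coordinate from each block, uniformly and independently. The case $r=1$ is trivial. Fix $r$ points, with $2\le r\le2m$, and reveal their $rt$ choices one by one. Whatever the earlier choices are, each choice repeats one of them with probability at most $1/16$. So the probability of $rt/2$ or more repetitions is at most $2^{rt}16^{-rt/2}=2^{-rt}$. The total probability of failure is at most $\sum_{r\ge2}\binom{2^t}{r}2^{-rt}\le\sum_{r\ge2}1/r!<1$.
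\end{proof}

Let $S$ be this set, and let $y\in\Lambda_m\cap\conv(S)$. The coordinates of $y$ are nonnegative multiples of $1/m$ that add up to $t$, so the support of $y$ has size at most $mt$. Let $T$ consist of the points of $S$ whose supports are contained in that of $y$. Only points of $T$ can appear in a convex combination that equals $y$, and in particular $T$ is nonempty.

We have $|T|<2m$, because any $2m$ points cover more than $mt$ coordinates. By Lemma~\ref{lem:exp}, $T$ covers more than $|T|t/2$ coordinates, so some coordinate is covered by exactly one point $p\in T$. Since $y$ is positive in this coordinate, $y\notin\conv(S\setminus\{p\})$. Thus every point of $\Lambda_m$ has depth at most $1$, and $\tau(d,m,1)\le2^{-t}$. The proof of Theorem~\ref{thm:coarse} is complete. \qed

\section{Conclusions}

As the refinement factor $m$ grows, the fraction of depth that can be guaranteed for integer inputs starts at $2^{-d}$, becomes inverse polynomial when $m$ is roughly $d$, and eventually stays at exactly $1/(\binom{d+1}2+1)$. To reach order $1/d$, the refinement factor has to be a positive power of the side of the input grid.

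Two gaps remain. The exponents in Theorem~\ref{thm:coarse} differ by a factor of order $\log m$, and we do not know which one is correct. We also do not know the smallest threshold beyond which $\tau(d,m)=1/h_d$. Our results place it between $\Omega(d/\log d)$ and $O(d^{15})$, and we have not tried to optimize the latter exponent.

\end{document}
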